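\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\rg}[1]{\mathit{#1}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\Unobs}{\mathit{Unobs}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{NFA Synthesis under Partial Observability:\\ Tight Bounds and the Role of Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabajara and Vardi showed that synthesis under partial observability is 2EXPTIME-complete for specifications given as nondeterministic finite automata (NFAs). We sharpen this result. For NFAs with $n$ states, the worst-case decision time and strategy memory are both $2^{\Theta(2^n/\sqrt n)}$. For automata with few accepting runs, the answer depends on whether the system must know when to stop. If every play merely needs an accepted prefix, the same lower bound and 2EXPTIME-hardness hold already for unambiguous automata. If the stopping time must be determined by the observations, then for every fixed $k$ the problem for $k$-ambiguous automata is EXPTIME-complete, with time and memory $2^{\Theta(n^k\log n)}$. For growing $k$ we determine the exponent of this second version up to a factor $O(k^2)$. The upper bounds on time omit a polynomial factor in the alphabet size. The lower bounds hold over one fixed alphabet and need no complexity assumption; those on time require $k$ to be computable in time polynomial in $n$.
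\end{abstract}

\section{Introduction}

In synthesis under partial observability~\cite{KV97}, a system has to meet a specification that mentions inputs it cannot see. De Giacomo and Vardi~\cite{DV16} studied this problem on finite traces. They proved it EXPTIME-complete for deterministic automata and placed it in 2EXPTIME for nondeterministic ones. Tabajara and Vardi~\cite{TV20} supplied the matching hardness result for NFAs. The expensive operation is \emph{universal projection}, which quantifies away the hidden inputs. Haase and Pi\'orkowski~\cite{HP23} later proved that nonemptiness of the universal projection of an NFA is EXPSPACE-complete. They also gave NFAs of size $O(t^4)$ whose universal projection needs $\Omega(2^{2^t})$ states.

These results give lower bounds of the form $2^{2^{n^{\varepsilon}}}$ for $n$-state automata, well below the cost of the known algorithms. They also leave open how much nondeterminism the second exponential requires. A natural measure is \emph{ambiguity}, the largest number of accepting runs on a word. The automaton of~\cite{TV20} guesses a position at which two addresses differ, so its ambiguity grows with the instance.

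Once ambiguity is restricted, two definitions of the problem have to be kept apart. The definition in~\cite{TV20} asks that every play have an accepted prefix, whose length may depend on the hidden inputs. We call this the \emph{prefix semantics}. Under the \emph{terminating semantics}, made explicit by Alon et al.~\cite{Alon26}, the length may depend only on what the system observes. For unrestricted NFAs, one extra state reduces the first to the second. For unambiguous automata, we show that their complexities are an exponential apart.

This paper makes three contributions, summarized in Table~\ref{tab:results}. First, we determine the complexity for unrestricted NFAs up to a constant factor in the exponent, under both semantics. Second, we show that under the prefix semantics the full lower bound holds for unambiguous automata over a fixed alphabet. In particular, the hardness theorem of~\cite{TV20} holds for this class. Finally, under the terminating semantics we prove the tight bound $2^{\Theta(n^k\log n)}$ for every fixed ambiguity $k$. Unambiguous specifications thus cost one exponential, but strictly more than the $2^{O(n)}$ of deterministic ones. For growing ambiguity our exponents differ by a factor $O(k^2)$. This suffices to show that a polynomial-time computable ambiguity bound $k(n)$ permits an exponential-time algorithm for the terminating semantics exactly when it is bounded.

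\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Specification with $n$ states & Terminating semantics & Prefix semantics\\
\midrule
$k$-ambiguous NFA, $k\ge1$ fixed & $2^{\Theta(n^k\log n)}$ & $2^{\Theta(2^n/\sqrt n)}$\\
arbitrary NFA & $2^{\Theta(2^n/\sqrt n)}$ & $2^{\Theta(2^n/\sqrt n)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case deterministic time and strategy memory over a sufficiently large fixed alphabet.}
\label{tab:results}
\end{table}

Our upper bounds come from a new analysis of the projection-based construction of~\cite{DV16,TV20}. For bounded ambiguity it combines the rank method for ambiguous automata~\cite{HSKKS02} with a counting argument of Oum, S{\ae}ther and Vatshelle~\cite{OSV14}. For arbitrary NFAs it counts monotone Boolean functions, a familiar argument used for example by Marcus and T\"orm\"a~\cite{MT20}. Most of the work lies in the lower bounds. As in~\cite{Reif84,TV20}, the system plays out an alternating computation and the environment secretly chooses what to verify. As in~\cite{AIK84}, an economical simulation then gives unconditional time bounds. The new ingredient is a way of storing the tape that is economical in both states and accepting runs.

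\section{Preliminaries}

Logarithms are binary, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

\paragraph{Automata and Ambiguity.}
An NFA is a tuple $N=(\Sigma,Q,q_0,\delta,F)$ with $\delta:Q\times\Sigma\to2^Q$. It is \emph{$k$-ambiguous} if every word has at most $k$ accepting runs, and \emph{unambiguous} if it is $1$-ambiguous. We treat an ambiguity bound as a promise on the input. For $n\ge2$ and $k\ge1$, put
\[
\kappa=\min(k,\lfloor n/2\rfloor),\qquad H(n,k)=\binom n\kappa\log\frac n\kappa .
\]
Then $H(n,k)\ge n$. For fixed $k$ we have $H(n,k)=\Theta(n^k\log n)$, and for $k\ge\lfloor n/2\rfloor$ we have $H(n,k)=\Theta(2^n/\sqrt n)$.

\paragraph{Synthesis under Partial Observability.}
The alphabet is $\Sigma=\Obs\times\Unobs\times\Out$, a product of finite sets of observable inputs, hidden inputs and outputs. Deleting the hidden components of a word leaves its \emph{visible part}. The \emph{universal projection} $\forall N$ is the set of $v\in(\Obs\times\Out)^*$ such that $N$ accepts every word with visible part $v$.

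A strategy is a function $f:\Obs^*\to\Out$. Together with $o\in\Obs^\omega$ and $u\in\Unobs^\omega$, it produces the letters $(o_i,u_i,f(o_0\cdots o_{i-1}))$ for $i\ge0$. Let $w_\ell(f,o,u)$ be the word formed by the first $\ell$ of them.

\begin{definition}
A strategy $f$ wins under the \emph{prefix semantics} if
\[
\forall o\ \forall u\ \exists \ell\ge1:\quad w_\ell(f,o,u)\in L(N),
\]
and under the \emph{terminating semantics} if
\[
\forall o\ \exists \ell\ge1\ \forall u:\quad w_\ell(f,o,u)\in L(N).
\]
In either case, $N$ is \emph{realizable} if some strategy wins.
\end{definition}

The second condition implies the first. The \emph{memory} required by a realizable $N$ is the least number of states of a Moore machine computing a winning strategy. \emph{Time} is the time taken by a deterministic Turing machine to decide realizability. The constant in a lower bound $2^{\Omega(\cdot)}$ on time may depend on that machine.

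\paragraph{Sweeping Machines.}
A \emph{sweeping machine} $M$ is an alternating machine with a circular tape of $S$ bits, initially all zero. Its states are existential, universal or accepting. In each step, the owner of the current state picks a choice bit. The next state and the bit to be written are determined by the current state, the choice bit, the scanned bit, and whether the head is on the first cell. The head, which starts on the first cell, then advances by one cell. We say that $M$ \emph{accepts $S$} if the existential player can force an accepting state on the tape of length $S$.

A sweeping machine can simulate an ordinary alternating Turing machine in space proportional to $S$. It groups cells into symbols of a larger alphabet, marks head positions on the tape, and loops forever if it runs out of space. For large $S$ it can also count its cells and write $S$ in binary.

Chandra, Kozen and Stockmeyer~\cite{CKS81} proved that $\mathrm{APSPACE}=\mathrm{EXPTIME}$ and $\mathrm{AEXPSPACE}=\mathrm{2EXPTIME}$. They effectively convert a deterministic machine into an equivalent alternating one, which guesses the time $t$ of acceptance and verifies it in space $O(\log t)$, for $t$ at least the input length. Running this machine on the binary numeral $S$ gives the following form of their result.

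\begin{lemma}\label{lem:cks}
From a deterministic Turing machine $D$ one can compute a sweeping machine $M_D$ such that, for some $\varepsilon>0$ and all sufficiently large $S$:
\begin{enumerate}
\item if $M_D$ accepts $S$, then $D$ accepts $S$;
\item if $D$ accepts $S$ within $2^{\varepsilon S}$ steps, then $M_D$ accepts $S$.
\end{enumerate}
\end{lemma}

\section{Upper Bounds for NFA Specifications}\label{sec:upper}

Let $N$ have $n\ge2$ states. We build a DFA for $\forall N$ and bound its size in two ways.

\paragraph{Projection-Based Construction.}
For $w\in\Sigma^*$, let $X_w=\delta(q_0,w)$, and let $Y_w$ be the set of states from which $w$ is accepted. The family $\Y=\{Y_w:w\in\Sigma^*\}$ is the closure of $\{F\}$ under the maps $\mathrm{pre}_\sigma(Y)=\{q:\delta(q,\sigma)\cap Y\neq\emptyset\}$. For a visible word $v$, define
\[
Z(v)=\{Y\in\Y: X_w\cap Y=\emptyset\text{ for some $w$ with visible part $v$}\}.
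\]
Then $v\in\forall N$ iff $F\notin Z(v)$. Moreover, $X_{w\sigma}$ misses $Y$ iff $X_w$ misses $\mathrm{pre}_\sigma(Y)$. Hence, for a visible letter $\alpha$,
\[
Z(v\alpha)=\{Y\in\Y:\mathrm{pre}_\sigma(Y)\in Z(v)\text{ for some $\sigma$ with visible part $\alpha$}\}.
\]
The sets $Z(v)$ are therefore the states of a DFA for $\forall N$. In effect, we have determinized the reverse of $N$, complemented, reversed, projected and determinized again, much as~\cite{TV20} does for formulas.

If there are $K$ sets $Z(v)$, exploring them from the initial one takes time polynomial in $K$, $2^n$ and $|\Sigma|$. A strategy wins under the terminating semantics iff it forces this DFA into an accepting state after at least one step. With a fresh nonaccepting copy of the initial state, this is a reachability game. It can be solved in time polynomial in its size, and a positional winning strategy gives a Moore machine with at most $K+1$ states.

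\paragraph{Arbitrary Automata.}
Each $Z(v)$ is the intersection of $\Y$ with a downward-closed family of subsets of $Q$. By Hansel's theorem~\cite{Hansel66}, there are at most $3^{\binom n{\lfloor n/2\rfloor}}$ such families. Thus $K=2^{O(2^n/\sqrt n)}$.

For the prefix semantics, add an absorbing state that can be entered whenever $N$ can enter $F$, and make it the only accepting state. The new NFA accepts the words with a nonempty prefix in $L(N)$. Fix $f$ and $o$. If every $u$ yields such a prefix, K\"onig's lemma bounds its length independently of $u$. So $f$ wins for $N$ under the prefix semantics iff it wins for the new NFA under the terminating semantics.

\paragraph{Using Bounded Ambiguity.}
Let $N$ be $k$-ambiguous. Distinct states of $X_w\cap Y_{w'}$ lie on distinct accepting runs over $ww'$, so $|X_w\cap Y|\le k$ for all $w$ and all $Y\in\Y$. Inclusion--exclusion gives
\[
[X_w\cap Y=\emptyset]=\sum_{J\subseteq Q,\ |J|\le k}(-1)^{|J|}\,[J\subseteq X_w]\,[J\subseteq Y].
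\]
The $0/1$ matrix with these entries, with rows $X_w$ and columns $Y$, therefore has rational rank at most $r=\sum_{i\le k}\binom ni$.

Each $Z(v)$ is the union of the supports of a set of rows. We count these unions as in~\cite[Theorem~4.2]{OSV14}. Choose a basis within the given set of rows. A column that vanishes on the basis vanishes on the whole set, so $Z(v)$ is the support of the sum of the basis rows. This sum has entries in $\{0,\dots,r\}$. Like every vector in the row space, it is determined by its entries in a fixed column basis of the matrix. Hence $K\le(r+1)^r$.

For $k\le n/2$ we have both $r\le(k+1)\binom nk$ and $r\le(en/k)^k$, so $r\log(r+1)=O(k^2H(n,k))$. Larger $k$ is covered by Hansel's bound. We have proved the following.

\begin{theorem}\label{thm:upper}
For an $n$-state NFA, under either semantics, time $2^{O(2^n/\sqrt n)}|\Sigma|^{O(1)}$ and memory $2^{O(2^n/\sqrt n)}$ suffice. If the NFA is $k$-ambiguous, then its universal projection has a DFA with $2^{O(\kappa^2H(n,k))}$ states, and under the terminating semantics time $2^{O(\kappa^2H(n,k))}|\Sigma|^{O(1)}$ and memory $2^{O(\kappa^2H(n,k))}$ suffice.
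\end{theorem}

\section{Lower Bounds for NFA Specifications}\label{sec:lower}

Our goal is to simulate a sweeping machine with $\Omega(H(n,k))$ cells by a $k$-ambiguous NFA with $n$ states. We first introduce programs whose registers hold sets, and use them to simulate the machine. We then translate programs into automata, with the hidden inputs selecting the register element that the automaton follows.

The construction has parameters $b,m,j$. Here $b\ge2$ is a power of two, and either $1\le j<m$ or $m=j=0$. Put
\[
g=b^2,\qquad R=\{0,\dots,m-1\},\qquad W=\{0,\dots,j-1\},\qquad E=R\cap\{0\}.
\]
Let $\rho$ be the rotation $x\mapsto x+1\bmod m$ of $R$, and let $\tau$ exchange $0$ and $1$. Both are the empty map if $m=0$. The length of the simulated tape will be
\begin{equation}\label{eq:S}
S=\binom mj\cdot 2b^3\log b .
\end{equation}

\subsection{Register Programs}

An \emph{item} is a tuple $(p,c,y,X)$ with $p,c\in\ZZ_{2b}=\{0,\dots,2b-1\}$, $y=y_0\cdots y_{g-1}\in\{0,1\}^g$ and $X\subseteq R$. There are seven \emph{operations} on items:
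\begin{itemize}
\item $\op{incp}$ and $\op{incc}$ increment $p$ and $c$, respectively, modulo $2b$;
\item $\op{turn}$ replaces $y$ by $y_1\cdots y_{g-1}y_0$;
\item $\op{mark}$ sets $y_0$ to $[c<b]$;
\item $\rho$, $\rho^{-1}$ and $\tau$ replace $X$ by its image.
\end{itemize}

There are eleven registers, each holding a set of items. Initially $\rg{Pos}$, $\rg{Neg}$, $\rg{Home}$ and $\rg{Away}$ each hold one item $(0,0,0^g,X)$, with $X$ equal to $W$, $R\setminus W$, $E$ and $R\setminus E$, respectively. The register $\rg{Clock}$ holds $(0,0,10^{g-1},\emptyset)$. The registers $\rg{Pos}'$, $\rg{Neg}'$, $\rg{Tmp}$, $\rg{Buf}$, $\rg{Old}$ and $\rg{New}$ are empty.

The \emph{instructions} are as follows, where $h\ne h'$ are registers.
\begin{itemize}
\item $\op{add}(h,h')$ adds copies of the items of $h$ to $h'$, and $\op{clear}(h)$ empties $h$. Together they implement the assignment $h':=h$.
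\item $\op{apply}(h,\omega)$ applies the operation $\omega$ to every item of $h$.
\item $\op{check}(h,T)$ for $T\in\{W,E\}$, $\op{send}(\beta,\beta')$ for $\beta,\beta'\in\{0,1\}$, and $\op{halt}$ leave the registers unchanged.
\end{itemize}
The symbols $W,E,\rho,\tau$ occur here only as names, so the instruction set does not depend on the parameters.

In each round of a \emph{play}, the system names an instruction and the environment supplies a bit. A \emph{program} consists of a finite set $C$ of control states, an initial state $\gamma_0$, and a partial transition function that maps a control state, an instruction and a bit to $C\cup\{\top\}$. A defined transition leads to $\top$ iff its instruction is $\op{halt}$.

After each $\op{check}(h,T)$, the control must allow only $\op{send}$ instructions in the next $2b$ rounds. Write these as $\op{send}(s_0,t_0),\dots,\op{send}(s_{2b-1},t_{2b-1})$. The check \emph{passes} if every item $(p,c,y,X)$ of $h$ satisfies
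\begin{equation}\label{eq:check}
X\cap T\neq\emptyset\qquad\text{or}\qquad y_0\in\{s_p,t_c\}.
\end{equation}
A play is \emph{won} if the control reaches $\top$ and all earlier checks have passed.

\subsection{Simulating Alternating Computations}

Fix a sweeping machine $M$. In the program below, the control prescribes every instruction unless we say that the system chooses. The system makes a choice by selecting among $\op{send}$ instructions. To read a value, the program lets the system declare it and then runs checks that can be passed iff the declaration is correct.

\paragraph{Enumerating Addresses.}
An \emph{address} is a $j$-element subset $A$ of $R$. We order addresses by $\sum_{x\in A}2^x$, so the first is $W$. The current address is represented by the item $(0,0,0^g,A)$ in $\rg{Pos}$ and the item $(0,0,0^g,R\setminus A)$ in $\rg{Neg}$.

Suppose $m>0$, and view the characteristic word of $A$ as a tape with a head. The head moves right or left when $\rho^{-1}$ or $\rho$, respectively, is applied to $\rg{Pos}$, $\rg{Neg}$, $\rg{Home}$ and $\rg{Away}$. Applying $\tau$ to $\rg{Pos}$ and $\rg{Neg}$ swaps the scanned cell with its right neighbor. A check of any of the four registers with $T=E$ and $s=t=1^{2b}$ passes iff the set in its item contains $0$. So $\rg{Pos}$ and $\rg{Neg}$ let the program read the scanned bit, while $\rg{Home}$ and $\rg{Away}$ let it read whether the head is on cell $0$. It recognizes the last cell by stepping right, testing for cell $0$, and stepping back.

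The routine $\op{Next}$ moves the head from cell $0$ to the first $1$ and then repeats the following.
\begin{enumerate}
\item If the scanned $1$ has a $0$ as its right neighbor, swap the two and stop.
\item Otherwise, carry the $1$ to the left by swaps for as long as it has a $0$ on its left.
\item If this $1$ came from the last cell, stop and report a \emph{wrap}. Otherwise, move right to the next $1$.
\end{enumerate}
Neighbors are not taken cyclically, and on stopping the head returns to cell $0$. The routine changes $0^x1^{x'+1}0w$ into $1^{x'}0^{x+1}1w$, which is the next address. It changes the last address $0^{m-j}1^j$ into $W$, and only then reports a wrap. It needs a constant number of control states, and it can also be run on $\rg{Pos}',\rg{Neg}'$. If $m=0$, the only address is $\emptyset$, and $\op{Next}$ just reports a wrap.

\paragraph{Storing the Tape.}
Split the tape of $M$ into \emph{digits} of $\log b$ bits. By~\eqref{eq:S}, we can index the digits lexicographically by triples $(A,p,i)$, where $A$ is an address, $p\in\ZZ_{2b}$ and $0\le i<g$. A tape with digits $d(A,p,i)\in\{0,\dots,b-1\}$ is stored as the set of items
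\begin{equation}\label{eq:store}
(p,c,y,R\setminus A)\quad\text{with}\quad y_i=[c<d(A,p,i)]\ \text{ for all }i,
\end{equation}
one for each $A$, each $p$ and each $c<b$.

During a sweep, $\rg{Old}$ stores the tape as it was when the sweep began. While digit $(A,p,i)$ is being processed, the items of $\rg{Old}$ have been turned $i$ times, so their original bit $y_i$ is in position $0$. In the first sweep $\rg{Old}$ is empty, and the control takes every digit to be zero without reading it.

\paragraph{Reading a Digit.}
To read $d(A,p,i)$, set $\rg{Tmp}:=\rg{Old}$, $\rg{Pos}':=\rg{Pos}$ and $\rg{Neg}':=\rg{Neg}$. Run $\op{Next}$ on the primed registers until it wraps, and apply to $\rg{Tmp}$ every permutation that is applied to $\rg{Pos}'$. The composite permutation $\pi$ satisfies $\pi(A)=W$. An item stored at address $A'$ now has the set $\pi(R\setminus A')$, whose intersection with $W$ is $\pi(A\setminus A')$. Since $|A|=|A'|$, this is empty iff $A'=A$. Hence $\op{check}(\rg{Tmp},W)$ constrains only the items stored at $A$.

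The system now declares a digit $\theta\in\{0,\dots,b-1\}$. The program runs $\op{check}(\rg{Tmp},W)$ twice, both times with $t_c=[c<\theta]$ for all $c$. It requires $s_p=1$ in the first check and $s_p=0$ in the second. The system chooses the other bits of $s$.

Consider the $b$ items stored at $A$ with first component $p'$, and let $d=d(A,p',i)$.
\begin{itemize}
\item If $s_{p'}=1$, the item with second component $c$ violates~\eqref{eq:check} iff $d\le c<\theta$. So all $b$ items pass iff $d\ge\theta$.
\item If $s_{p'}=0$, that item violates~\eqref{eq:check} iff $\theta\le c<d$. So all $b$ items pass iff $d\le\theta$.
\end{itemize}
For $p'\ne p$, some choice of $s_{p'}$ always succeeds. Thus both checks can be passed iff $\theta=d(A,p,i)$.

\paragraph{Performing a Sweep.}
At the current address $A$, the program does the following for $p=0,\dots,2b-1$. It clears $\rg{Buf}$. It then repeats $b$ times the two instructions $\op{apply}(\rg{Buf},\op{incc})$ and $\op{add}(\rg{Neg},\rg{Buf})$, and afterwards applies $\op{incp}$ to $\rg{Buf}$ $p$ times. Now $\rg{Buf}=\{(p,c,0^g,R\setminus A):c<b\}$. Next comes a loop.
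\begin{enumerate}
\item Read the current digit.
\item Simulate $\log b$ steps of $M$ on it within the control, obtaining a digit $\theta'$. Each step takes one round. The system makes the existential choices, and the environment's bits are the universal choices. If $M$ is in an accepting state, execute $\op{halt}$.
\item Apply to $\rg{Buf}$ the operation $\op{incc}$ $b-\theta'$ times, then $\op{mark}$, then $\op{incc}$ another $b+\theta'$ times. This restores $c$ and sets $y_0=[c+b-\theta'<b]=[c<\theta']$.
\item Apply $\op{turn}$ to $\rg{Old}$, $\rg{Buf}$ and $\rg{Clock}$. Read the bit $y_0$ of $\rg{Clock}$, verifying a declared value $\beta$ by a check with $s=t=\beta^{2b}$. Leave the loop if it is $1$.
\end{enumerate}
Unless the program halts, the loop runs exactly $g$ times. Afterwards $\rg{Old}$ is restored, and $\rg{Buf}$ holds the items~\eqref{eq:store} for the new digits at $A$ and $p$. The program adds $\rg{Buf}$ to $\rg{New}$. After the last $p$, it advances the address with $\op{Next}$. On a wrap it sets $\rg{Old}:=\rg{New}$, clears $\rg{New}$ and starts a new sweep.

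The control stores a state of $M$, the value $p$, one digit, one counter bounded by $2b$, and a constant number of further bits, including flags for the first sweep and the first cell. It stores neither $A$ nor $i$. The system can always pass every check, and as long as it does so the play follows a computation of $M$. We conclude:

\begin{lemma}\label{lem:program}
The program has $O(|M|\,b^3)$ control states, where $|M|$ is the number of states of $M$. The system can force a won play iff $M$ accepts $S$. Every won play simulates an accepting computation path of $M$, using at least one round per step.
\end{lemma}

\subsection{From Programs to Automata}

We translate the program into an NFA $N$. The outputs are the instructions, $\Obs=\{0,1\}$, and
\[
\Unobs=\{\op{keep},\op{fork},\rho,\rho^{-1},\tau,\op{test}_W,\op{test}_E\}.
\]
The first letter of a word is used for initialization. The visible parts of the later letters form a play.

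\paragraph{State Space.}
The automaton has an initial state $\iota$ and a single accepting state $\top$, which loops on all letters. Its other states are:
\begin{itemize}
\item the control states in $C$;
\item \emph{anchors} $(h,p,c)$, for a register $h$ and $p,c\in\ZZ_{2b}$;
\item \emph{bit states} $(h,i,\beta,x)$, for a register $h$, $i\in\ZZ_g$, $\beta\in\{0,1\}$ and $x\in\ZZ_{2b}$;
\item \emph{conditions}, which are nonempty conjunctions of at most one literal $s_x=\beta$ and at most one literal $t_{x'}=\beta'$, with $x,x'<2b$;
\item \emph{ring states} $x\in R$, which are shared by all registers.
\end{itemize}
The \emph{code} of an item $(p,c,y,X)$ in register $h$ is the set of states
\[
\{(h,p,c)\}\ \cup\ \{(h,i,1,p):y_i=1\}\ \cup\ \{(h,i,0,c):y_i=0\}\ \cup\ X .
\]

\paragraph{Transitions.}
Fix a surjection from $\Unobs$ onto six options: the set $\{\gamma_0\}$ and the codes of the five initial items. The successors of $\iota$ are given by the option that the first hidden letter selects. Control states follow the program and ignore hidden letters.

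Ring states look only at the hidden letter. They stay in place on $\op{keep}$ and $\op{fork}$, and are permuted by $\rho$, $\rho^{-1}$ and $\tau$. On $\op{test}_T$, the states in $T$ move to $\top$ and the others have no successor.

Anchors and bit states with register $h$ compare the hidden letter with the instruction. The following hidden letters are \emph{legal} for $h$.
\begin{center}
\begin{tabular}{ll}
\toprule
Instruction & Legal hidden letters\\
\midrule
$\op{add}(h,h')$ & $\op{keep}$, $\op{fork}$\\
$\op{apply}(h,\pi)$ with $\pi\in\{\rho,\rho^{-1},\tau\}$ & $\pi$\\
$\op{check}(h,T)$ & $\op{keep}$, $\op{test}_T$\\
$\op{clear}(h)$, $\op{halt}$ & none\\
any other instruction & $\op{keep}$\\
\bottomrule
\end{tabular}
\end{center}
On an illegal letter, anchors move to $\top$ and bit states have no successor. On a legal letter other than a test, these states stay in place, with the following exceptions.
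\begin{itemize}
\item On $\op{fork}$, the register $h$ is replaced by $h'$.
\item On $\op{apply}(h,\op{incp})$, anchors increment $p$, and bit states with $\beta=1$ increment $x$.
\item On $\op{apply}(h,\op{incc})$, anchors increment $c$, and bit states with $\beta=0$ increment $x$.
\item On $\op{apply}(h,\op{turn})$, bit states decrement $i$ modulo $g$.
\item On $\op{apply}(h,\op{mark})$, bit states with $i=0$ have no successor. The anchor $(h,p,c)$ gets a second successor, namely $(h,0,1,p)$ if $c<b$ and $(h,0,0,c)$ otherwise.
\end{itemize}
On a legal test, their only transitions are
\begin{equation}\label{eq:split}
(h,p,c)\to(s_p=0\wedge t_c=1),\qquad (h,0,1,x)\to(s_x=1),\qquad (h,0,0,x)\to(t_x=0).
\end{equation}

Conditions ignore the inputs and have transitions only on outputs $\op{send}(\beta,\beta')$. Literals with index $0$ are evaluated at $s_0=\beta$ and $t_0=\beta'$. If one is false, there is no successor. Otherwise they are deleted and the remaining indices are decremented. The empty conjunction is identified with $\top$.

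The transitions~\eqref{eq:split} rest on the identity
\begin{equation}\label{eq:nae}
[y_0\in\{s_p,t_c\}]=[s_p=0\wedge t_c=1]+[y_0=1\wedge s_p=1]+[y_0=0\wedge t_c=0].
\end{equation}
This is the well-known quadratic form of the three-bit not-all-equal function (see, e.g.,~\cite{NW95}). Its terms are mutually exclusive, which keeps the ambiguity low. Also, no term needs all of $y_0$, $p$ and $c$. This is why $O(bg)$ states suffice for $2bg$ digits of $\log b$ bits each.

\paragraph{Counting Accepting Runs.}
Consider an arbitrary word. Call a run a \emph{ring run} if its first transition enters $R$, and a \emph{main run} otherwise. Ring runs occupy distinct states until they first read a test letter. At that point at most $j$ of them enter $\top$ and the rest end.

At most one main run reaches $\top$. This is clear if the first letter selects $\gamma_0$. Otherwise, up to the first illegal letter or legal test, the main runs occupy the anchor and the bit states of a single code, with one run in each. An illegal letter leaves only one run. A legal test leaves two, whose conditions contain opposite literals on the same variable. These literals are evaluated in the same round, so at most one of the two runs reaches $\top$. Hence $N$ is $(j+1)$-ambiguous.

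\paragraph{Correctness.}
Fix a play. A legal letter other than a test takes the code of an item to the code of that item after the instruction; on $\op{fork}$, it takes it to the code of the copy. By induction, at any time before a $\op{halt}$, the state sets reached from the five initial codes by such letters are exactly the codes of the items currently in the registers. By~\eqref{eq:split} and~\eqref{eq:nae}, a legal test followed by $2b$ sends leads from a code to $\top$ iff its item satisfies~\eqref{eq:check}.

Suppose that the play is won, and take any hidden sequence. If it selects $\gamma_0$, the control reaches $\top$. Otherwise there is a first illegal letter or legal test, since nothing is legal at $\op{halt}$. An illegal letter takes the anchor to $\top$. A legal test also leads to $\top$, since the check passes. So for every hidden sequence, $N$ accepts the word ending with $\op{halt}$.

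Suppose that the play is not won. If the control never reaches $\top$, select $\gamma_0$. If it does, then some item violated~\eqref{eq:check} in an earlier check. Follow that item by legal letters, play the test letter at that check, and play $\op{keep}$ ever after. In both cases no prefix is accepted.

Thus a winning strategy in the program gives a winning strategy for $N$ under the terminating semantics. Conversely, a winning strategy for $N$ under the prefix semantics produces only won plays.

\paragraph{Removing Ambiguity.}
Under the prefix semantics, different runs can be made to accept at different times. Let $m>0$. We obtain $N'$ from $N$ by adding an output $\op{drain}$, which the control never allows, and three states $\op{guard}$, $\top'$ and $\op{fin}$. The state $\op{fin}$ is the only accepting state and has no successors. On the old outputs we make two changes.
\begin{itemize}
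\item On $\op{test}_T$, the ring states in $T$ stay in place instead of moving to $\top$.
\item On a legal test, the anchor gets the additional successor $\op{guard}$. This state moves to $\top'$ on either test letter and otherwise stays in place. The state $\top'$ loops.
\end{itemize}
On $\op{drain}$, whatever the inputs are, the only transitions are those of the chain
\[
\top'\to\top\to m-1\to m-2\to\dots\to0\to\op{fin}.
\]

Before the first $\op{drain}$, each state of the chain is occupied by at most one run. For ring states and $\top$ this follows from the count above, and for $\top'$ it holds because at most one run enters $\op{guard}$. After the first $\op{drain}$ only runs in the chain survive, and every letter acts on the chain as a partial injection. Hence $N'$ is unambiguous.

At the end of a won play, some run is in the chain for every hidden sequence. The only new case is a legal test of an item with $X\cap T\ne\emptyset$. Then either the ring stays occupied, or a later test letter takes $\op{guard}$ to $\top'$. The system now plays $\op{drain}$ $m+2$ times, so some prefix is accepted. For a play that is not won, the hidden sequence chosen above never brings a run to $\op{fin}$. Indeed, if the control never reaches $\top$, no run enters the chain. If it does, there is no $\op{drain}$ before $\op{halt}$, and after the failed check only $\op{guard}$ survives, which never sees another test letter.

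Together with Lemma~\ref{lem:program} and a count of the states listed above, this proves the following.

\begin{lemma}\label{lem:automata}
The automata $N$ and $N'$ have fixed alphabets and at most $m+ab^3$ states, where the positive integer $a=O(|M|)$ is computable from $M$. They can be constructed in time polynomial in $|M|+b+m$. The automaton $N$ is $(j+1)$-ambiguous, and $N'$ is unambiguous. For $N$ under either semantics, and for $N'$ under the prefix semantics, the specification is realizable iff $M$ accepts $S$, and winning strategies produce only won plays.
\end{lemma}

We give $N$ the alphabet of $N'$ by providing no transitions on $\op{drain}$ except the loop at $\top$. Call this alphabet $\Sigma_0$.

\subsection{Time and Memory}

\paragraph{Choosing the Parameters.}
Fix $M$, and let $n\ge32a$ and $k\ge1$. Let $b\ge2$ be the least power of two with $32a\kappa b^3\ge n$, and put $z=ab^3$. Then $z\le\max(8a,n/(4\kappa))\le n/4$. Put $j=\kappa-1$, and take $m=n-z$ if $j>0$ and $m=0$ otherwise. After padding with unreachable states, the automata have exactly $n$ states, and $N$ is $k$-ambiguous.

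We have $zj/n\le4a$, and $1-x\ge4^{-x}$ for $0\le x\le1/2$. Therefore
\[
\binom mj\Big/\binom nj=\prod_{i<j}\Bigl(1-\frac z{n-i}\Bigr)\ \ge\ \Bigl(1-\frac{2z}n\Bigr)^j\ \ge\ 4^{-8a}.
\]
The choice of $b$ also gives
\[
\binom n\kappa\le\frac n\kappa\binom nj\le32ab^3\binom nj,\qquad \log\frac n\kappa\le(3+\log(32a))\log b .
\]
Comparing with~\eqref{eq:S}, we obtain a constant $c_M>0$, depending only on $M$, such that
\begin{equation}\label{eq:large}
S\ \ge\ c_MH(n,k)\ \ge\ c_Mn .
\end{equation}

\paragraph{Memory.}
Let $M$ increment a binary counter in each sweep and accept on overflow. It accepts every $S$, and every won play lasts at least $2^S$ rounds. Take a winning Moore machine with $\mu$ states, and let the observable input be constantly $0$. The pair formed by its state and the control state evolves deterministically. Since the control reaches $\top$, no pair repeats before then. Hence $\mu n\ge2^S$, and~\eqref{eq:large} gives $\mu=2^{\Omega(H(n,k))}$.

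For the same $M$, the language $\forall N$ is nonempty. Each of its words contains a won play up to its $\op{halt}$. Otherwise, continuing the word forever without $\op{halt}$ would give a play that is not won, although every hidden sequence has an accepted prefix. All words of $\forall N$ thus have length at least $2^S$, so every NFA for $\forall N$ has at least $2^S$ states.

\paragraph{Time.}
Let $k(n)\ge1$ be computable in time polynomial in $n$. Fix one of the semantics, and let $\mathcal A$ decide realizability for all $k(n)$-ambiguous $n$-state NFAs over $\Sigma_0$. Write $N_M(n)$ and $S_M(n)$ for the automaton and the tape length obtained above with $k=k(n)$.

By Kleene's recursion theorem, there is a deterministic machine $D$ that behaves as follows on input $S$. It obtains its own description and computes $M=M_D$ as in Lemma~\ref{lem:cks}. It lists all $n'$ with $32a\le n'\le S^2$ and $S_M(n')=S$, and rejects if there are none. Otherwise it simulates $\mathcal A$ on all the automata $N_M(n')$ in parallel, and returns the opposite of the first answer it receives.

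Let $n$ be large and $S=S_M(n)$. By~\eqref{eq:large}, $n\le S^2$, so $n$ is on the list. By Lemma~\ref{lem:automata}, each listed instance is realizable iff $M$ accepts $S$. So $D$ halts on $S$, and accepts iff $M$ does not accept $S$. By the first part of Lemma~\ref{lem:cks}, the only possibility is that $D$ accepts and $M$ does not. By the second part, $D$ then takes more than $2^{\varepsilon S}$ steps. But its running time is polynomial in $S$ and in the running time of $\mathcal A$ on $N_M(n)$. The latter is therefore $2^{\Omega(S)}$, and hence $2^{\Omega(H(n,k(n)))}$.

Under the prefix semantics, the arguments for strategy memory and time apply unchanged to $N'$, with the parameters chosen for $k=n$. We have proved the following.

\begin{theorem}\label{thm:lower}
The following hold over the fixed alphabet $\Sigma_0$, for all sufficiently large $n$.
\begin{enumerate}
\item For every $k\ge1$, some $k$-ambiguous $n$-state NFA is realizable and requires memory $2^{\Omega(H(n,k))}$ under both semantics. Every NFA for its universal projection has $2^{\Omega(H(n,k))}$ states. The implied constants are absolute.
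\item If $k(n)\ge1$ is computable in time polynomial in $n$, then under either semantics realizability for $k(n)$-ambiguous $n$-state NFAs requires time $2^{\Omega(H(n,k(n)))}$.
\item Under the prefix semantics, unambiguous $n$-state NFAs require time and memory $2^{\Omega(2^n/\sqrt n)}$ in the worst case.
\end{enumerate}
\end{theorem}

\paragraph{Completeness.}
Let $L\in\mathrm{AEXPSPACE}$. For a suitable polynomial $q\ge1$, we can compute from a word $x$, in polynomial time, a sweeping machine $M_x$ with the following property: for every $S\ge2^{q(|x|)}$, it accepts $S$ iff $x\in L$. The machine writes $x$ on its tape and simulates an alternating machine for $L$. Take $b=2$, $j=q(|x|)$ and $m=2j$. Then $S\ge\binom{2j}j\ge2^j$, so $x\mapsto N'$ is a polynomial reduction to realizability of unambiguous automata under the prefix semantics. For $L\in\mathrm{APSPACE}$, take $m=j=0$ and $b$ polynomially large. Then $N$ is unambiguous, and $x\mapsto N$ is a reduction for the terminating semantics.

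Finally, if $k(n)$ is unbounded, then for each constant $i$ we have $H(n,k(n))\ge\binom ni$ for infinitely many $n$. Hence no polynomial bounds $H(n,k(n))$. Combining these facts with Theorems~\ref{thm:upper} and~\ref{thm:lower} gives our main result.

\begin{theorem}\label{thm:main}
For synthesis under partial observability from $n$-state NFAs, the following hold. Upper bounds on time omit a factor $|\Sigma|^{O(1)}$, and all lower bounds hold over $\Sigma_0$.
\begin{enumerate}
\item For arbitrary NFAs, under either semantics, the worst-case time and memory are $2^{\Theta(2^n/\sqrt n)}$.
\item Under the prefix semantics, the problem for unambiguous NFAs is 2EXPTIME-complete, and its worst-case time and memory are also $2^{\Theta(2^n/\sqrt n)}$.
\item Under the terminating semantics, for every fixed $k\ge1$, the problem for $k$-ambiguous NFAs is EXPTIME-complete, and its worst-case time and memory are $2^{\Theta(n^k\log n)}$.
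\item Under the terminating semantics, if $k(n)\ge1$ is computable in time polynomial in $n$, then the problem for $k(n)$-ambiguous NFAs can be solved in time $2^{n^{O(1)}}$ iff $k(n)$ is bounded.
\end{enumerate}
\end{theorem}

\section{Discussion}

The second exponential in the theorem of Tabajara and Vardi can arise in two ways: from many runs that accept the same word, or from runs that accept at different times. The prefix semantics permits the latter even for unambiguous automata. The terminating semantics does not, and there each additional unit of constant ambiguity multiplies the exponent by $\Theta(n)$. The choice of semantics therefore matters as soon as specifications are restricted.

The projection-based construction, restricted to reachable states, attains every bound in Table~\ref{tab:results}, and it does so without being told the ambiguity of its input. These are worst-case guarantees. They do not conflict with the experiments in~\cite{TV20}, where other constructions were often faster.

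One gap remains. Under the terminating semantics, the exponent is $\Theta(H(n,k))$ for fixed $k$ and for $k\ge\lfloor n/2\rfloor$. Between these ranges we have only placed it between $\Omega(H(n,k))$ and $O(k^2H(n,k))$. We do not know whether the lower bound is tight throughout.

\end{document}
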